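# A GEOMETRIC INEQUALITY AND THE HILBERT SPACE FACTORIZATION OF LIPSCHITZ MONOTONE OPERATORS IN $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional real $L_p$ space with $2<p<\infty$. Bounded linear operators from $E$ to $E^*$ factor through a Hilbert space, and so does the normalized duality map of $E$, by Lipschitz maps. We ask whether all Lipschitz monotone operators share this property. We construct a $p$-uniformly convex and uniformly smooth norm on $E$, arbitrarily close to the usual one, whose normalized duality map is Lipschitz but has no Lipschitz factorization through a subset of a Hilbert space. If an additive error $\varepsilon$ is allowed on the unit ball, its factorization constant has exact order $\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$. No Lipschitz operator from $E$ to $E^*$ has a larger order. The main tool is a new geometric inequality for Hilbert-valued maps.

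**Keywords.** Duality map; Lipschitz factorization; Monotone operator; Variational inequality.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $\mathscr A:E\to E^*$ be monotone. The variational inequality problem (VIP) asks for $x\in C$ such that
$$\langle y-x,\mathscr Ax\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$
Adamu, Chidume, Kitkuan, and Kumam [1] studied (1.1) for Lipschitz monotone operators in $p$-uniformly convex and uniformly smooth spaces. Their aim was to reach $L_p$ and $\ell_p$ with $2<p<\infty$, which are not covered by methods designed for Hilbert or 2-uniformly convex spaces. In these very spaces, however, the most familiar Lipschitz monotone operators pass through a Hilbert space.

**Remark 1.1.** Let $E=L_p$ with $2<p<\infty$, and let $\mathscr A$ be bounded, linear, and monotone. By Kwapień's theorem (see [2, 3]), $\mathscr A=V_2V_1$ for bounded linear maps $V_1:E\to H$ and $V_2:H\to E^*$, where $H$ is a Hilbert space. With $U=(V_1,V_2^*)$, we get $\mathscr A=U^*BU$ for a bounded monotone operator $B$ on the Hilbert space $\overline{U(E)}$. Thus $x\in C$ solves (1.1) exactly when $Ux$ solves the VIP for $B$ on $U(C)$.

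**Remark 1.2.** The nonlinear operator tested in [1, Section 4] is, by the formula given there, twice the normalized duality map of $L_5([-1,1])$. It is a composition of Lipschitz maps $L_5\to L_2\to L_{5/4}$; see Lemma 2.2.

These remarks suggest the following question. *Does every Lipschitz monotone operator on $L_p$, $2<p<\infty$, factor through a subset of a Hilbert space by Lipschitz maps? If not, how large can the failure be?*

Without monotonicity, the search for nonlinear factorization theorems goes back to Johnson and Lindenstrauss [4]. Chávez-Domínguez [5] gave a dual criterion for Lipschitz factorization through subsets of Hilbert space. The closest result is due to Naor and Young [6, Theorem 1.12]. Using the Heisenberg group, they found a Lipschitz map $\ell_p\to\ell_1$ that does not factor, and they left the targets $\ell_q$, $1<q<2$, open. We know of no earlier work on the question for monotone operators or duality maps.

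In this paper, we answer both parts of the question for every infinite-dimensional $L_p$ space with $2<p<\infty$. Factorization fails even for the duality map of a norm arbitrarily close to the usual one. At accuracy $\varepsilon$ on the unit ball, the worst factorization constant has exact order $\sqrt{\log(1/\varepsilon)}$, and this duality map attains it. In particular, factorization fails for every target $\ell_q$, $1<q<2$, with domain $\ell_{q/(q-1)}$. The upper estimate is a combination of known tools, and the main work is the lower estimate. We also obtain Lipschitz monotone operators that do not factor in every uniformly smooth space that fails cotype $r$ for some $r>2$.

## 2. Preliminaries

Throughout, $2<p<\infty$, $q=p/(p-1)$, and
$$\delta:=\frac12-\frac1p=\frac1q-\frac12 .$$
The symbol $M_p$ denotes constants depending only on $p$, and $B_E$ is the closed unit ball of $E$.

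**Definition 2.1.** The *normalized duality map* of a smooth norm is the gradient of one half of its square. It is monotone and homogeneous. For the usual norm of $L_p(\mu)$, it is $\mathscr Gx=\|x\|^{2-p}|x|^{p-2}x$.

**Definition 2.2.** For $\mathscr A:E\to E^*$ and $\varepsilon\ge0$, the *factorization constant* $\gamma_\varepsilon(\mathscr A)\in[0,\infty]$ is the infimum of $\operatorname{Lip}\Phi$ over all maps $\Phi$ from $B_E$ into a Hilbert space such that
$$\|\mathscr Ax-\mathscr Ay\|\le\|\Phi x-\Phi y\|+\varepsilon,\quad\forall\,x,y\in B_E.\tag{2.1}$$

**Remark 2.1.** We have $\gamma_0(\mathscr A)<\infty$ exactly when $\mathscr A=\Psi\circ\Phi$ on $B_E$, where $\Phi$ is a Lipschitz map into a Hilbert space and $\Psi$ is Lipschitz on $\Phi(B_E)$. Also, $\gamma_\varepsilon\le\gamma_0$ and $\gamma_{t\varepsilon}(t\mathscr A)=t\gamma_\varepsilon(\mathscr A)$ for $t>0$. Combining two maps into $\sqrt2(\Phi_1,\Phi_2)$ gives
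$$\gamma_\varepsilon(\mathscr A-\mathscr B)\le\sqrt2\,\big(\gamma_\varepsilon(\mathscr A)+\gamma_0(\mathscr B)\big).\tag{2.2}$$

**Lemma 2.1** (Clarkson [7]; Ball, Carlen, and Lieb [8]). *For $x,y\in L_p(\mu)$ and $\xi,\xi'\in L_q(\mu)$,*
$$\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\Big(\frac{\|x\|^q+\|y\|^q}2\Big)^{p/q},$$
$$\Big\|\frac{\xi+\xi'}2\Big\|^2+(q-1)\Big\|\frac{\xi-\xi'}2\Big\|^2\le\frac{\|\xi\|^2+\|\xi'\|^2}2 .$$

**Lemma 2.2** (Mazur; see [9, Section 9.1]). *For $1\le s<r<\infty$, the map $\mathscr M_{r,s}x=\|x\|^{1-r/s}|x|^{r/s}\operatorname{sgn}x$ is Lipschitz from $L_r(\mu)$ to $L_s(\mu)$.*

This is usually stated on the unit sphere, and it extends by homogeneity. Since $\mathscr G=\mathscr M_{2,q}\circ\mathscr M_{p,2}$, the map $\mathscr G$ is Lipschitz and $\gamma_0(\mathscr G)\le M_p$.

**Lemma 2.3** (Schoenberg [10]). *There is a map $\Theta$ from $L_q(\mu)$ into a Hilbert space with $\|\Theta\xi-\Theta\xi'\|=\|\xi-\xi'\|^{q/2}$.*

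**Lemma 2.4** (Ball [11]; Naor, Peres, Schramm, and Sheffield [12]). *There is $e_p<\infty$ such that every $L$-Lipschitz map from a subset of $L_p(\mu)$ into a Hilbert space has an $e_pL$-Lipschitz extension to $L_p(\mu)$.*

**Lemma 2.5** (see Zălinescu [13, Section 3.5]). *Let $E$ be reflexive and $c>0$. Let $g:E^*\to\mathbb R$ be continuous and convex, with*
$$g\Big(\frac{\xi+\xi'}2\Big)\le\frac{g(\xi)+g(\xi')}2-c\|\xi-\xi'\|^2,\quad\forall\,\xi,\xi'\in E^*.$$
*Then the conjugate $g^*$ is finite and differentiable on $E$, and $\nabla g^*$ is Lipschitz with a constant depending only on $c$. Moreover, $\nabla g^*(x)=\xi$ whenever $x\in\partial g(\xi)$.*

**Lemma 2.6** (Maurey and Pisier [14]; Pisier [15]). *Let $E$ be a uniformly smooth Banach space that fails Rademacher cotype $r$ for some $r>2$. Then the supremum $q$ of the types of $E^*$ lies in $(1,2)$, and for every $d$ there is a linear map $T:\ell_q^d\to E^*$ with $\frac12\|\xi\|\le\|T\xi\|\le\|\xi\|$. Furthermore, the Rademacher projections on $L_2(\{-1,1\}^n;E)$ are bounded by a constant $\kappa\ge1$ independent of $n$.*

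## 3. Main Results

Fix integers $k\ge1$ and $K\ge2$, and put $N=2^k$. For each $1\le j\le k$, split $\{1,\dots,N\}$ into $2^j$ blocks $I_{j,1},\dots,I_{j,2^j}$ of equal size. Let
$$\Lambda=\{(j,b,t):1\le j\le k,\ 1\le b\le2^j,\ t\in\mathbb Z_K\},$$
so that $|\Lambda|<2NK$. We call $j$ the *level* of $(j,b,t)$. This index is *active* for $z\in\mathbb Z_K^N$ if
$$t=\sum_{i\in I_{j,b}}z_i\quad\text{in }\mathbb Z_K .$$
Each $z$ has $2^j$ active indices of level $j$, and fewer than $2N$ in all.

Let $\mathbb T$ be the unit circle in $\mathbb C$, and equip $W=\mathbb Z_K^N\times\mathbb T^\Lambda$ with its Haar probability measure. For $w=(z,u)\in W$, define $\tau_jw$ by replacing $u_\lambda$ with $-u_\lambda$ at every active index $\lambda$ of level $j$. Each $\tau_j$ preserves the measure. We write $\partial_\lambda$ for the derivative with respect to the argument of $u_\lambda$.

Our first lemma is the geometric inequality. Its form resembles the multiscale inequalities on the Heisenberg group used in [6]. The use of Fourier analysis on a torus follows Mendel and Naor [16].

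**Lemma 3.1.** *Let $F$ map $W$ into a Hilbert space and be Lipschitz in $u$. Assume that*

(a) *$\|F(z,u)-F(z',u)\|\le1$ whenever $z$ and $z'$ differ in one coordinate;*

(b) *$\sum_{\lambda\in\Lambda}\|\partial_\lambda F\|^2\le K$ almost everywhere.*

*Then*
$$\sum_{j=1}^k2^{-j}\,\mathbb E\|F\circ\tau_j-F\|^2\le24.\tag{3.1}$$

*Proof.* Complexify the Hilbert space and expand
$$F(z,u)=\sum_{a\in\mathbb Z_K^N}\ \sum_{\chi\in\mathbb Z^\Lambda}\widehat F(a,\chi)\,e^{2\pi\mathrm i\,a\cdot z/K}u^\chi .$$
Let $|a|$ and $|\chi|$ denote the numbers of nonzero entries. Resampling $z_i$ and using (a), we get $2\sum_{a_i\ne0}\sum_\chi\|\widehat F(a,\chi)\|^2\le1$. Sum this over $i$, and apply Parseval's identity to (b). Since $|\chi|\le\sum_\lambda\chi_\lambda^2$, we obtain
$$\sum_{a,\chi}|a|\,\|\widehat F(a,\chi)\|^2\le\frac N2,\qquad\sum_{a,\chi}|\chi|\,\|\widehat F(a,\chi)\|^2\le K.\tag{3.2}$$

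Let $F_j$ be the part of the expansion with $|a|<N/2^{j+1}$. For fixed $a$, the sum of $2^{-j}$ over those $j$ with $|a|\ge N/2^{j+1}$ is at most $4|a|/N$. Hence
$$\sum_{j=1}^k2^{-j}\,\mathbb E\|F-F_j\|^2\le2.\tag{3.3}$$

Fix $j$ and write $F_j(z,u)=\sum_\chi G_\chi(z)u^\chi$. Let $D_\chi$ be the event that $\chi_\lambda\ne0$ for some active index $\lambda$ of level $j$. Each index is active with probability $1/K$, so $\mathbb P(D_\chi)\le|\chi|/K$.

The function $\|G_\chi(z)\|^2$ is a sum of terms, each depending on fewer than $N/2^j$ coordinates of $z$. Such a set of coordinates misses an element of every block $I_{j,b}$. Conditionally on these coordinates, the block sums of level $j$ are therefore independent and uniform. As $D_\chi$ depends only on these block sums,
$$\mathbb E\big[\|G_\chi\|^2\mathbf 1_{D_\chi}\big]=\mathbb P(D_\chi)\,\mathbb E\|G_\chi\|^2 .$$

For fixed $z$, the map $\tau_j$ multiplies $u^\chi$ by $\pm1$, and the sign is $+1$ outside $D_\chi$. Parseval's identity in $u$ and (3.2) give
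$$\mathbb E\|F_j\circ\tau_j-F_j\|^2\le4\sum_\chi\frac{|\chi|}K\,\mathbb E\|G_\chi\|^2\le4 .$$
It follows that $\mathbb E\|F\circ\tau_j-F\|^2\le8+8\,\mathbb E\|F-F_j\|^2$. Together with (3.3), this proves (3.1). □

Next, we construct the points at which the operator will be prescribed.

**Lemma 3.2.** *Let $K=\lceil N^{2/\delta}\rceil$ and $R=4\sqrt K$. There are $d\le7NK$ and vectors $x_w\in\ell_p^d$, $\xi_w\in\ell_q^d$, $w\in W$, with the following properties, where $a_p>0$ depends only on $p$.*

(i) *$\|x_w\|\le2$, $\|\xi_w\|\le2$, $\langle x_w,\xi_w\rangle=1$, and*
$$0\le\langle x_{w'},\xi_w\rangle\le1-a_p\|\xi_w-\xi_{w'}\|^2,\quad\forall\,w,w'\in W.$$

(ii) *$\|x_{(z,u)}-x_{(z',u)}\|\le2/R$ if $z$ and $z'$ differ in one coordinate, and*
$$\|x_{(z,u)}-x_{(z,u')}\|\le\frac{\sqrt K}R\max_\lambda|u_\lambda-u'_\lambda|.$$

(iii) *$\|\xi_{\tau_jw}-\xi_w\|\ge2\cdot2^{j/2}/R$ for all $w$ and $j$.*

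*Proof.* Choose $NK$ orthonormal $\{-1,1\}$-valued Walsh functions $\omega_{i,t}$, $1\le i\le N$, $t\in\mathbb Z_K$, on a uniform probability space $\Omega$ with at most $2NK$ points. Identify $\ell_p^d$ with the $\ell_p$-sum
$$\mathbb R\oplus L_p(\Omega)\oplus\ell_p^{2|\Lambda|},$$
and $\ell_q^d$ with its dual. In the last summand, a complex number $\zeta$ occupies two real coordinates, so that $\|\zeta\|_p\le|\zeta|\le\|\zeta\|_q\le\sqrt2|\zeta|$.

Put $h(z)=\sum_{i=1}^N\omega_{i,z_i}$, and define $v(z,u)\in\mathbb C^\Lambda$ by
$$v(z,u)_\lambda=\begin{cases}2^{-j\delta}u_\lambda,&\text{if $\lambda$ has level $j$ and is active for $z$},\\0,&\text{if $\lambda$ is not active for $z$}.\end{cases}$$
For $w=(z,u)$, set
$$X_w=(h(z),Nu),\qquad\Xi_w=(h(z),v(z,u)).$$
The choice of $K$ gives
$$N|\Lambda|^{1/p}\le N^2K^{1/p}\le\sqrt K.\tag{3.4}$$
Thus $\|X_w\|_p\le N+\sqrt K\le R/2$ and $\|\Xi_w\|_q\le\sqrt N+2\sqrt2N\le R/2$. The number $P=\langle X_w,\Xi_w\rangle$ does not depend on $w$, and $0<P\le R^2/4$. Define
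$$x_w=\frac1R\big(\sqrt{R^2-P},\,X_w\big),\qquad\xi_w=\frac1R\big(\sqrt{R^2-P},\,\Xi_w\big).$$
These vectors have norm at most $2$, and they satisfy $\langle x_w,\xi_w\rangle=1$ and $\langle x_{w'},\xi_w\rangle\ge\frac12$. Property (ii) follows from $\|\omega_{i,t}\|_p=1$ and (3.4). Property (iii) holds because
$$\|\Xi_{\tau_jw}-\Xi_w\|_q\ge2\cdot2^{-j\delta}\,2^{j/q}=2\cdot2^{j/2}.$$

It remains to prove the last inequality in (i). Let $w'=(z',u')$, let $m$ be the number of coordinates at which $z$ and $z'$ differ, and put
$$\sigma=\frac N2\sum_{\lambda=(j,b,t)\text{ active for }z}2^{-j\delta}|u_\lambda-u'_\lambda|^2 .$$
Since $\langle h(z'),h(z)\rangle=N-m$ and $1-\operatorname{Re}(u'_\lambda\overline{u_\lambda})=\frac12|u_\lambda-u'_\lambda|^2$, we have
$$1-\langle x_{w'},\xi_w\rangle=\frac{m+\sigma}{R^2}.\tag{3.5}$$

Now $\|h(z)-h(z')\|_q\le\|h(z)-h(z')\|_2=\sqrt{2m}$. By the Cauchy–Schwarz inequality over the fewer than $2N$ active indices,
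$$\|v(z,u)-v(z,u')\|_q\le\sqrt2\sum_{\lambda\text{ active for }z}2^{-j\delta}|u_\lambda-u'_\lambda|\le\sqrt{8\sigma}.$$
At level $j$, at most $\min\{m,2^j\}$ block sums of $z$ and $z'$ differ. Hence, for $m\ge1$,
$$\begin{aligned}\|v(z,u')-v(z',u')\|_q&\le\sqrt2\sum_{j=1}^k2^{-j\delta}\big(2\min\{m,2^j\}\big)^{1/q}\\&\le2\sqrt{2m}\,\Big(\sum_{2^j\le m}(2^j/m)^{1/2}+\sum_{2^j>m}(m/2^j)^{\delta}\Big)\le M_p\sqrt m .\end{aligned}$$
The constant is independent of $k$ because $\delta>0$. For $m=0$, the left side vanishes. Altogether, $\|\xi_w-\xi_{w'}\|^2\le M_p(m+\sigma)/R^2$, and (3.5) finishes the proof. □

The next lemma turns such data into a duality map. It is a homogeneous variant of smooth convex interpolation; compare Taylor, Hendrickx, and Glineur [17] and Azagra, Le Gruyer, and Mudarra [18].

**Lemma 3.3.** *Let $E=L_p(\mu)$ and $a>0$. Let $(x_i,\xi_i)_{i\in I}$ be a nonempty family in $E\times E^*$ such that, for all $i,l\in I$,*
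$$\|x_i\|,\|\xi_i\|\le2,\qquad\langle x_i,\xi_i\rangle=1,\qquad0\le\langle x_i,\xi_l\rangle\le1-a\|\xi_i-\xi_l\|^2 .$$
*Then $E$ has an equivalent norm $\nu$ whose normalized duality map $J$ is Lipschitz and satisfies $Jx_i=\xi_i$ for all $i$. The equivalence and Lipschitz constants depend only on $a$ and $p$.*

*Proof.* Let $\beta=\min\{1/32,a/2\}$, and define
$$g(\xi)=\sup_{i\in I,\ t\in\mathbb R}\Big\{t\langle x_i,\xi\rangle-\frac{t^2}2+\beta\|\xi-t\xi_i\|^2\Big\}.$$
The expression in braces is at most $2|t|\|\xi\|-t^2/4+2\beta\|\xi\|^2$, and it equals $\beta\|\xi\|^2$ at $t=0$. Hence
$$\beta\|\xi\|^2\le g(\xi)\le5\|\xi\|^2.$$
The function $g$ is convex, even, and homogeneous of degree two. By Lemma 2.1, it satisfies the hypothesis of Lemma 2.5 with $c=\beta(q-1)/4$. Therefore $\nu=\sqrt{2g^*}$ is an equivalent norm, and $J=\nabla g^*$ is Lipschitz.

We claim that $g(\xi_l)\le\frac12$. This amounts to
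$$\beta\|\xi_l-t\xi_i\|^2\le\frac{(1-t)^2}2+t\big(1-\langle x_i,\xi_l\rangle\big),\quad\forall\,i\in I,\ t\in\mathbb R.\tag{3.6}$$
If $t\ge0$, then $\|\xi_l-t\xi_i\|\le2|1-t|+\min\{1,t\}\|\xi_l-\xi_i\|$. Thus
$$\|\xi_l-t\xi_i\|^2\le8(1-t)^2+2t\|\xi_l-\xi_i\|^2,$$
which gives (3.6). If $t<0$, the right side of (3.6) is at least $(1+t^2)/2$, while the left side is at most $8\beta(1+t^2)$. This proves the claim.

The choice $i=l$, $t=1$ shows that $g(\xi)\ge\langle x_l,\xi\rangle-\frac12$ for all $\xi$. By the claim, equality holds at $\xi_l$. Hence $x_l\in\partial g(\xi_l)$, and so $Jx_l=\xi_l$. □

In the theorem below, $\gamma_\varepsilon$ is computed with the usual norms of $E$ and $E^*$.

**Theorem 3.1.** *Let $2<p<\infty$, and let $E=L_p(\mu)$ be real and infinite-dimensional.*

(i) *Every 1-Lipschitz map $\mathscr A:E\to E^*$ satisfies*
$$\gamma_\varepsilon(\mathscr A)\le M_p\sqrt{\log(1/\varepsilon)},\qquad0<\varepsilon\le\tfrac12 .$$

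(ii) *For every $\eta>0$, there is a $p$-uniformly convex and 2-uniformly smooth norm $\|\cdot\|_\eta$ on $E$, with $\|x\|\le\|x\|_\eta\le(1+\eta)\|x\|$, whose normalized duality map $\mathscr A$ is monotone and Lipschitz and satisfies*
$$\gamma_\varepsilon(\mathscr A)\ge c\sqrt{\log(1/\varepsilon)},\qquad0<\varepsilon\le\varepsilon_0 .$$
*Here $c,\varepsilon_0>0$ depend only on $p$ and $\eta$. In particular, $\mathscr A$ has no Lipschitz factorization through a subset of a Hilbert space, even on $B_E$.*

*Proof.* The argument has three steps.

**Step 1.** We prove (i).

Choose $s\in(0,\frac14]$, depending only on $p$, such that $2e_ps^{q/2}\le\frac14$. For $r>0$, let $\mathscr N_r$ be a maximal $sr$-separated subset of $E$. With $\Theta$ as in Lemma 2.3, the map $r^{1-q/2}\,\Theta\circ\mathscr A$ is $s^{q/2-1}$-Lipschitz on $\mathscr N_r$. Let $\Phi_r$ be an extension given by Lemma 2.4.

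Suppose that $\|\mathscr Ax-\mathscr Ay\|\ge r$. Take $x',y'\in\mathscr N_r$ within distance $sr$ of $x,y$, respectively. Then $\|\mathscr Ax'-\mathscr Ay'\|\ge r/2$, so
$$\|\Phi_rx-\Phi_ry\|\ge2^{-q/2}r-2e_ps^{q/2}r\ge r/4 .$$
Let $\Phi$ be the orthogonal sum of the maps $8\Phi_r$ over $r=2^{-i}$, $0\le i\le\lceil\log_2(1/\varepsilon)\rceil$. If $x,y\in B_E$ and $\|\mathscr Ax-\mathscr Ay\|>\varepsilon$, then $r\le\|\mathscr Ax-\mathscr Ay\|\le2r$ for one of these $r$. Hence (2.1) holds, and $\operatorname{Lip}\Phi\le M_p\sqrt{\log(1/\varepsilon)}$.

**Step 2.** We construct the norm in (ii).

There are infinitely many disjoint sets of finite positive measure. Their normalized indicators span isometric copies of $\ell_p$ in $E$ and of $\ell_q$ in $E^*$, with the usual pairing. Place the families of Lemma 3.2, for $k=1,2,\dots$, on disjoint sets of coordinates. Vectors from different families pair to zero, so the union satisfies the hypotheses of Lemma 3.3 with $a=\min\{a_p,1/16\}$.

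Let $\nu$ and $J$ be given by that lemma, and put
$$\|x\|_\eta^2=\|x\|^2+\theta\nu(x)^2,$$
where $\theta=\theta(p,\eta)>0$ is small enough that $\|x\|_\eta\le(1+\eta)\|x\|$. The normalized duality map of this norm is
$$\mathscr A=\mathscr G+\theta J .$$
It is monotone and Lipschitz, and the latter property implies that the norm is 2-uniformly smooth.

Let $\|x\|_\eta,\|y\|_\eta\le1$, and put $t=\big(\frac12\|x\|^2+\frac12\|y\|^2\big)^{1/2}\le1$. By Lemma 2.1, the inequality $q<2$, and the convexity of $\nu^2$,
$$\Big\|\frac{x-y}2\Big\|^p\le t^p-\Big\|\frac{x+y}2\Big\|^p\le\frac p2\Big(t^2-\Big\|\frac{x+y}2\Big\|^2\Big)\le\frac p2\Big(1-\Big\|\frac{x+y}2\Big\|_\eta^2\Big).$$
Hence $\|\cdot\|_\eta$ is $p$-uniformly convex.

**Step 3.** We prove the lower estimate.

For small $\varepsilon>0$, let
$$k=\Big\lfloor\delta\log_2\frac{\theta}{16\varepsilon}\Big\rfloor\ge1,$$
and consider the $k$th family. Then $R\le8\cdot2^{k/\delta}\le\theta/(2\varepsilon)$.

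Let $\Phi$ be an $L$-Lipschitz map satisfying (2.1) for the operator $\theta J$, where $L>0$. Since $x_w/2\in B_E$, we may define
$$F(w)=\frac RL\,\Phi(x_w/2),\quad w\in W.$$
By Lemma 3.2(ii), $F$ satisfies condition (a) of Lemma 3.1 and is Lipschitz in $u$. It is therefore differentiable in $u$ almost everywhere. At each point of differentiability, Lemma 3.2(ii) gives $\|\sum_\lambda s_\lambda\partial_\lambda F\|\le\sqrt K$ for all signs $s_\lambda=\pm1$. Averaging the square over the signs yields condition (b).

On the other hand, $J(x_w/2)=\xi_w/2$. Lemma 3.2(iii) and (2.1) therefore give
$$\|F(\tau_jw)-F(w)\|\ge\frac RL\Big(\frac{\theta\,2^{j/2}}R-\varepsilon\Big)\ge\frac{\theta\,2^{j/2}}{2L}.$$
By (3.1), $k\theta^2/(4L^2)\le24$. Thus $\gamma_\varepsilon(\theta J)\ge\theta\sqrt k/10$. Since $\theta J=\mathscr A-\mathscr G$, inequality (2.2) yields
$$\gamma_\varepsilon(\mathscr A)\ge\frac{\theta}{10\sqrt2}\Big\lfloor\delta\log_2\frac\theta{16\varepsilon}\Big\rfloor^{1/2}-\gamma_0(\mathscr G).\tag{3.7}$$
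As $\gamma_0(\mathscr G)\le M_p$, the lower estimate follows. Letting $\varepsilon\to0$ gives $\gamma_0(\mathscr A)=\infty$. □

**Remark 3.1.** A single family of Lemma 3.2 lies in dimension at most $2^{M_pk}$. Steps 2 and 3 therefore also give, for all large $d$, a norm on $\ell_p^d$ within a factor $1+\eta$ of the usual one whose duality map satisfies $\gamma_0(\mathscr A)\ge c\sqrt{\log d}$. Both $c>0$ and the Lipschitz bound for $\mathscr A$ are independent of $d$.

We now pass from $L_p$ to more general spaces.

**Corollary 3.1.** *Let $E$ be a uniformly smooth real Banach space that fails cotype $r$ for some $r>2$. Let $\mathscr C$ be the class of 1-Lipschitz maps $E\to E^*$ that vanish at $0$ and are gradients of convex functions. Then there is $c>0$ such that*
$$\sup_{\mathscr A\in\mathscr C}\gamma_\varepsilon(\mathscr A)\ge c\sqrt{\log(1/\varepsilon)}$$
*for all sufficiently small $\varepsilon>0$. Moreover, $\gamma_0(\mathscr A)=\infty$ for some $\mathscr A\in\mathscr C$.*

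*Proof.* Take $q$ and $\kappa$ from Lemma 2.6, and let $p$ be the conjugate exponent. Fix $k$, and let $J:\ell_p^d\to\ell_q^d$ be obtained from Lemmas 3.2 and 3.3. With $T$ as in Lemma 2.6, put $Q=T^*:E\to\ell_p^d$. Every $y\in\ell_p^d$ has a preimage under $Q$ of norm at most $2\|y\|$. The map $\mathscr A=TJQ$ is the gradient of the convex function $\frac12\nu(Q\,\cdot)^2$, and it is $M_p$-Lipschitz.

We lift the points $x_w$ to $E$. Let $e_i$, $1\le i\le2|\Lambda|$, be the unit vectors of the last summand in the proof of Lemma 3.2. Lift the function $s\mapsto\sum_is_ie_i$ pointwise on the cube of signs, and apply the Rademacher projection. By (3.4), this gives $y_i\in E$ with
$$Qy_i=e_i,\qquad N\Big(\mathbb E\Big\|\sum_is_iy_i\Big\|^2\Big)^{1/2}\le4\kappa\sqrt K.\tag{3.8}$$
Also lift the unit vector of the first summand and each $\omega_{i,t}$ to vectors of norm at most $2$. Extending linearly, we obtain points $\tilde x_w\in E$ with
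$$Q\tilde x_w=x_w,\qquad\|\tilde x_w\|\le\rho:=3+4\kappa NK.$$
Changing one coordinate of $z$ moves $\tilde x_w$ by at most $4/R$. By (3.8) and the contraction principle, applied separately to real and imaginary parts,
$$\Big(\mathbb E_s\Big\|\sum_\lambda s_\lambda\partial_\lambda\tilde x_w\Big\|^2\Big)^{1/2}\le\frac{8\kappa\sqrt K}R .$$

Let $\varepsilon\le1/(2\rho R)$, and let $\Phi$ be an $L$-Lipschitz map satisfying (2.1). Then
$$F(w)=\frac{\rho R}{8\kappa L}\,\Phi(\tilde x_w/\rho)$$
satisfies the hypotheses of Lemma 3.1. Since $\mathscr A(\tilde x_w/\rho)=T\xi_w/\rho$, we also have $\|F\circ\tau_j-F\|\ge2^{j/2}/(16\kappa L)$. Hence $L\ge\sqrt k/(80\kappa)$. As $\log(\rho R)=O(k)$, dividing $\mathscr A$ by $M_p$ proves the first assertion.

Suppose now that $\gamma_0$ is finite on $\mathscr C$. We choose $\theta_i,\varepsilon_i>0$ and $\mathscr A_i\in\mathscr C$ inductively, writing $\mathscr B_i=\sum_{l<i}\theta_l\mathscr A_l\in\mathscr C$. First take $\theta_i\le2^{-i}\min\{1,\varepsilon_1,\dots,\varepsilon_{i-1}\}$. Then use the first assertion to find $\mathscr A_i$ and $\varepsilon_i$ with
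$$\gamma_{\varepsilon_i}(\theta_i\mathscr A_i)\ge\sqrt2\,\big(i+\gamma_0(\mathscr B_i)\big).$$
The sum $\mathscr A=\sum_i\theta_i\mathscr A_i$ belongs to $\mathscr C$, and its tail after the $i$th term has norm at most $\varepsilon_i/2$ on $B_E$. By (2.2),
$$\gamma_{\varepsilon_i}(\theta_i\mathscr A_i)\le\gamma_0(\mathscr A-\mathscr B_i)\le\sqrt2\,\big(\gamma_0(\mathscr A)+\gamma_0(\mathscr B_i)\big).$$
Thus $\gamma_0(\mathscr A)\ge i$ for all $i$, a contradiction. □

## 4. Illustration

Take $E=C=L_5([-1,1])$, as in [1], so that $\delta=3/10$. The test operator $2\mathscr G$ of that paper has $\gamma_\varepsilon(2\mathscr G)$ bounded independently of $\varepsilon$. With $J$ as in the proof of Theorem 3.1, consider
$$\mathscr A_\theta=2\mathscr G+2\theta J,\quad\theta>0 .$$
This operator is monotone and Lipschitz, and $\operatorname{Lip}(\mathscr A_\theta-2\mathscr G)\to0$ as $\theta\to0$. For both operators, the zero function is the only solution of (1.1). Nevertheless, Theorem 3.1(i) and (3.7) show that, for every fixed $\theta>0$, the constant $\gamma_\varepsilon(\mathscr A_\theta)$ has order $\sqrt{\log(1/\varepsilon)}$. An arbitrarily small monotone perturbation therefore changes the bounded factorization constant into one of the largest possible order.

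**Remark 4.1.** We use the class of operators considered in [1], but not the convergence statement [1, Theorem 3.1], which needs further assumptions when $p>2$. To see this, take $E=C=\mathbb R$, $p=4$, $\mathscr A=S=I$, $u=0$, and $0<\zeta<1$ in that theorem. The iteration becomes
$$y_n^3=x_n^3-\zeta x_n,\qquad x_{n+1}^3=\zeta x_n^3+(1-\zeta)(1-\vartheta_n)(x_n^3-\zeta y_n).$$
If $x_1>0$, all $x_n$ are positive. When $x_n$ is small, $-y_n\ge(\zeta x_n/2)^{1/3}$. Hence $x_{n+1}>x_n$ whenever $x_n$ is sufficiently small and $\vartheta_n\le\frac12$, and the sequence cannot converge to the unique solution $0$.

## 5. Conclusion

In infinite-dimensional $L_p$ spaces with $2<p<\infty$, the Hilbert space factorization of linear operators does not extend to Lipschitz monotone operators, or even to Lipschitz duality maps. At accuracy $\varepsilon$ on the unit ball, the worst factorization constant has order $\sqrt{\log(1/\varepsilon)}$, with or without monotonicity. We do not know whether the lower bound $\sqrt{\log d}$ of Remark 3.1 is also the correct order for exact factorization on $\ell_p^d$.
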